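# Over-the-Air Aggregation Under Arbitrary Channel Uncertainty: Protocol, Capacity up to Logarithmic Factors, and Device Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning (AirFL) is usually designed either for perfectly aligned channels or for channels with entirely unknown phases. This paper determines, up to logarithmic factors, what any given channel uncertainty costs when the sum of the quantized updates must be recovered exactly. We consider $n$ devices with power $P$ whose residual gains lie in an arbitrary compact subset $\mathcal H$ of the unit ball of $\mathbb C^N$. The devices know only $\mathcal H$ and receive no channel feedback during aggregation. Let $\chi$ be the least value, capped at one, of $(t-1)^2/n+P\|\pm h_1\pm\dots\pm h_t\|^2$ over gains in $\mathcal H$ and signs whose sum is nonzero modulo an odd prime $p$. We prove that the worst-case capacity for computing sums modulo $p$ lies between $c\chi/(N\Lambda)$ and $4\chi\Lambda$, where $\Lambda=\ln(2n(1+P))$ and $c>0$ is an absolute constant. The upper bound holds for all codes, even with channel state information (CSI) at the server and scheduling based on low-rate reports. The lower bound needs no CSI, only shared dithers, fixed device groups and a non-coherent detector. For one antenna, amplitude errors up to $\alpha\le1/2$ and phase errors up to $\gamma$, we obtain $\chi\asymp\min\{1,P,1/(n(\alpha+\gamma^2)^2)\}$. We also give converses for certain random fading laws, and a weaker converse for approximate averaging.

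## I. Introduction

Each round of federated averaging (FedAvg) [2] requires the sum of many high-dimensional updates. If all signals arrive with the same gain, a multiple-access channel (MAC) computes this sum at a rate that does not decay with the number of devices [3], [4]. Equal gains, however, require channel estimation, synchronization and calibration.

Wen, Michelusi, Simeone, Yang and Xing [1] avoid these requirements with NCAirFL, which combines binary dithering, square-law detection and error feedback. Their bound on the detection error contains a term that is quadratic in the number of active devices, and this leads them to schedule only a subset. Their work thus raises a question that comes before the choice of any protocol: *given what the devices do not know about their channels, how many of them can be aggregated at once by the best possible scheme?*

We answer this question for exact aggregation and for every compact uncertainty set, up to logarithmic factors. The answer is arithmetic. Suppose that $t$ possible gains, taken with unequal numbers of plus and minus signs, add up to zero. Then no code gains more than a factor of about $t^2$ over serving the devices one by one. Conversely, short cancellations of this kind, exact or approximate, are the only obstruction.

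### A. Related Works

Computing sums with a common linear code goes back to Körner and Marton [5], and was brought to MACs by Nazer and Gastpar [3], [4]. Their compute-and-forward scheme treats the mismatch between the gains and an integer vector as noise. Its sensitivity to estimation errors is studied in [6], and its need for scheduling in large networks in [7]. These results concern one family of codes. Other codes can be much better when the transmitters know the gains, as shown by constructions based on Diophantine approximation [8], [9].

A parallel line of work avoids phase knowledge by detecting energy [1], [10], [11]. A common framework for these schemes is given in [12], and quantized phase feedback is considered in [13]. These works analyze specified transceivers.

Converses for arbitrary codes are fewer. Khisti, Hern and Narayanan [14] improve on the cut-set bound for a two-user erasure MAC. Aligned-image arguments [15] bound the degrees of freedom of broadcast channels with finite-precision CSI. Additive structure is used in converses for computation in [16], [17]. To our knowledge, no earlier result gives the scaling of the computation capacity with the number of devices for a general uncertainty set.

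Our proofs adapt two classical ideas. The converse uses the submodularity of the entropy of independent sums, in the spirit of Kaimanovich and Vershik [18]. The detector combines the pigeonhole step of Beck's partial coloring method [19] with concentration on the cube [20].

### B. Contributions

1. We propose a digital aggregation protocol that applies to every compact uncertainty set. Its detector uses no CSI, and the gains may change arbitrarily across subcarriers.
2. We prove a converse for all codes without channel feedback. For exact sums under worst-case gains, it matches the protocol within a factor $O(N\Lambda^2)$, at every power and for every number of devices.
3. We derive calibration laws. With one antenna and fixed power, exact aggregation at an inverse-polylogarithmic rate is possible if and only if phase errors are at most $n^{-1/4}$ and amplitude errors at most $n^{-1/2}$, up to logarithmic factors.
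4. We extend the converse to some random fading laws, including Rayleigh fading with arbitrary subcarrier correlation. We also give a bound for approximate averaging, which we do not claim to be tight.

## II. System Model

Information is measured in nats. We write $[n]=\{1,\dots,n\}$, and $\asymp$ denotes equality up to absolute constant factors.

### A. Aggregation Task

There are $n\ge2$ devices. Device $i$ holds $\boldsymbol w_i\in\mathbb F_p^d$, where $p$ is an odd prime, and the server must recover $\sum_i\boldsymbol w_i$. If the model updates are quantized to $b$ bits and $p>n2^b$, this is the integer sum needed for one round of quantized FedAvg.

### B. Communication Model

The server has $N$ antennas. On channel use $j\in[m]$, for example one subcarrier, it receives

$$
y_j=\sum_{i=1}^n h_{i,j}x_{i,j}+z_j,\qquad h_{i,j}\in\mathcal H. \tag{1}
$$

Here $x_{i,j}\in\mathbb C$, and the $z_j\sim\mathcal{CN}(0,I_N)$ are independent. The nonempty compact set $\mathcal H\subseteq\{h\in\mathbb C^N:\|h\|\le1\}$ describes the gains that remain possible after power control and calibration. The gains are *flat* if $h_{i,j}$ does not depend on $j$.

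All parties share a random seed, which includes any local randomness. Before transmission they may hold an interactive control exchange, in which the devices send at most $B$ bits in total. This exchange may depend on the data but not on the gains. It covers device selection and power control from quantized norm reports, as proposed in [1].

Device $i$ then sends $\boldsymbol x_i\in\mathbb C^m$, an arbitrary function of its data, the seed and the control messages. For every data tuple we require $\mathbb E\|\boldsymbol x_i\|^2\le mP$. There is no further feedback.

The error probability $\eta$ is averaged over the seed and the noise, and maximized over the data and the gains. A rate is achievable if it is a limit of $d\ln p/m$ along codes with $d\to\infty$ and $\eta\to0$. We consider two capacities:

- $\underline C$: the gains vary arbitrarily in $\mathcal H$, the server does not know them, and $B=0$.
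- $\overline C$: the gains are flat, the server knows them when decoding, and $B=o(d)$.

Clearly $\underline C\le\overline C$.

### C. Cancellation Cost

A *signed sum* is a list of gains $h_1,\dots,h_t\in\mathcal H$, with repetitions allowed, together with signs $\sigma_1,\dots,\sigma_t\in\{\pm1\}$. Its *length* is $t$, its *weight* is $\sum_l\sigma_l$, and its *value* is $e=\sum_l\sigma_lh_l$. It is *unbalanced* if its weight is nonzero modulo $p$. Define

$$
\chi=\min\Big\{1,\ \inf_{\text{unbalanced}}\Big[\frac{(t-1)^2}{n}+P\|e\|^2\Big]\Big\},
\qquad
\Lambda=\ln\big(2n(1+P)\big). \tag{2}
$$

We call the bracket the *cost* of the signed sum. Note that $\Lambda\ge\max\{1,\ln(1+2nP)\}$.

Only lengths $t<\sqrt n+1$ affect (2). Hence $\chi$ takes the same value, denoted by $\chi_\infty$, for all $p>\sqrt n+1$.

## III. Non-Coherent Aggregation Protocol

Assume $\chi>0$, and set

$$
F=\Big\lceil\frac{768N\Lambda}{\chi}\Big\rceil,\quad
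A=\sqrt{FP},\quad
\tau=\frac{\sqrt{n\chi}}4,\quad
r=\frac18\sqrt{\frac{\chi}{P}},\quad
K=\lceil\log_2p\rceil. \tag{3}
$$

The devices are divided once into $F$ groups of size at most $\lceil n/F\rceil$. Some groups may be empty.

*Dithering.* Fix a map $\psi:\mathbb F_p\to\{\pm1\}^K$ with $\sum_{v=0}^{K-1}2^v\psi_v(u)\equiv u \pmod p$. Such a map exists because these sums range over $2^K\ge p$ consecutive odd integers. To convey a symbol $c_i\in\mathbb F_p$, device $i$ takes independent uniform dithers $D_i\in\mathbb F_p$ and $\phi_i\in\{\pm1\}$ from the seed and forms

$$
\epsilon_{i,v}=\phi_i\,\psi_v\big(\phi_i(c_i+D_i)\big),\qquad 0\le v<K. \tag{4}
$$

Then $\sum_v2^v\epsilon_{i,v}\equiv c_i+D_i$. The argument of $\psi_v$ is independent of $\phi_i$. Therefore, for each $v$ and whatever the data, the signs $\epsilon_{i,v}$ are uniform and independent across devices.

*Detection.* For $a\in\mathbb F_p$, let $\mathcal R_a$ be the set of points within distance $2r$ of the value of some signed sum with length at most $\tau$ and weight congruent to $a$. The empty sum is allowed.

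These closed regions are disjoint. Otherwise, subtracting two such sums would give an unbalanced sum of cost at most
$$(2\tau)^2/n+P(4r)^2=\chi/2,$$
contradicting (2). The regions depend on $\mathcal H$, but not on the realized gains.

**Algorithm 1: Non-coherent exact aggregation**

1. All devices encode their data with the same linear $[2d,d]$ code over $\mathbb F_p$, of minimum distance at least $d/10$.
2. Each code symbol is assigned a frame of $FK$ channel uses, one for each group and each index $v$. The devices compute (4) with fresh dithers.
3. If $F<n$, each member $i$ of the scheduled group sends $A\epsilon_{i,v}$. The server outputs the $a$ for which $y/A\in\mathcal R_a$, or $0$ if there is none.
4. If $F\ge n$, the single member of each nonempty group sends $A(1+\epsilon_{i,v})/2$. The server outputs $+1$ if $\|y\|>\sqrt{F\chi}/2$, and $-1$ otherwise.
5. The server adds the outputs of each frame with weights $2^v$ and subtracts $\sum_iD_i$. It then decodes the linear code.

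## IV. Capacity Analysis

We first explain why the detector works. A group of $s$ devices produces a signed sum of length $s$, which may far exceed $\tau$. With random signs, however, it can be replaced by one of length about $\sqrt s$, even if all the gains are distinct.

**Lemma 4.1 (Short representation).** *Let $h_1,\dots,h_s\in\mathbb C^N$ have norm at most one, let $r,\lambda>0$, and put $M=(s+1)(1+2s/r)^{2N}$. Let $\boldsymbol\epsilon$ be uniform on $\{\pm1\}^s$. With probability at least $1-2e^{-\lambda}$, there is a vector $\boldsymbol q\in\mathbb Z^s$ such that*

$$
\sum_iq_i=\sum_i\epsilon_i,\qquad
\Big\|\sum_i(q_i-\epsilon_i)h_i\Big\|\le r,\qquad
\|\boldsymbol q\|_1\le\sqrt{2s}\,\big(\sqrt{\ln M}+\sqrt\lambda\big).
$$

*Proof:* See Appendix A.

**Proposition 4.1 (Achievable rate).** *There is an absolute constant $c>0$ such that $\underline C\ge c\chi/(N\Lambda)$.*

*Proof:* See Appendix B.

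We next turn to the converse. Different devices may use unrelated nonlinear encoders, so a cancellation among their gains need not cancel their signals. We therefore apply the cancellation to copies of *one* device's signal, and hide each copy among a different group of the other devices.

The following lemma isolates this argument. In applications, $X_{i,l}$ is the signal received from device $i$ when it has the $l$-th gain.

**Lemma 4.2 (Cancellation inequality).** *Let $G$ be $\mathbb F_p^d$ or $\mathbb Z^d$. Let $\sigma_1,\dots,\sigma_t$ be signs such that multiplication by $\sum_l\sigma_l$ is injective on $G$. Let $0<\beta\le1$, and suppose that the following variables are mutually independent:*

- *$V_i=(W_i,X_{i,1},\dots,X_{i,t})$ for $i\in[n]$, where $W_i\in G$ has finite support and the $X_{i,l}$ are square-integrable complex vectors of a common dimension;*
- *labels $\ell_i\in\{0,\dots,t\}$ for $i\in[n]$, with $\Pr(\ell_i=l)=\beta/t$ for each $l\in[t]$;*
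- *noises $Z_0\sim\mathcal{CN}(0,I/2)$ and $Z_l\sim\mathcal{CN}(0,I/(2t))$ for $l\in[t]$.*

*Put $V=(V_i)_i$, $\boldsymbol\ell=(\ell_i)_i$, and*

$$
E_i=\sum_l\sigma_lX_{i,l},\quad
Y_l=Z_l+\sum_{i:\ell_i=l}X_{i,l},\quad
Y=Z_0+\sum_{l=1}^tY_l,\quad
S=\sum_{i:\ell_i\ne0}W_i.
$$

*Then*

$$
\sum_{i=1}^nH(W_i)\le
\frac t\beta\sum_{l=1}^tI(V;Y_l\mid\boldsymbol\ell)
+\sum_{i=1}^nI(V_i;Z_0-E_i)
+\Big(2n+\frac{t^2}\beta\Big)H(S\mid Y,\boldsymbol\ell). \tag{5}
$$

*Proof:* See Appendix C.

**Proposition 4.2 (Finite-length converse).** *Consider an unbalanced signed sum of length $t$ and value $e$, and let $\bar h=\max_l\|h_l\|$. Suppose that a code has error probability at most $\eta$ for all flat gains in $\mathcal H$, which are known to the server. Then*

$$
\begin{aligned}
d\ln p\le{}&
\underbrace{\frac{t^2m}{n}\ln(1+2nP\bar h^2)}_{\text{Group observations}}
+\underbrace{m\ln(1+2P\|e\|^2)}_{\text{Cancellation residual}}\\
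&+\underbrace{\frac{B\ln2}{n}}_{\text{Reports}}
+\underbrace{\Big(2+\frac{t^2}n\Big)(\eta d\ln p+\ln2)}_{\text{Decoding errors}}.
\end{aligned} \tag{6}
$$

*Proof:* See Appendix D.

The first two terms of (6) correspond to the two parts of the cost in (2). This yields the main result.

**Theorem 4.1 (Capacity).** *In the model of Section II, for every $n\ge2$, $N\ge1$, $P>0$, odd prime $p$ and nonempty compact subset $\mathcal H$ of the unit ball,*

$$
\frac{c\,\chi}{N\Lambda}\ \le\ \underline C\ \le\ \overline C\ \le\ 4\chi\Lambda, \tag{7}
$$

*where $c>0$ is an absolute constant.*

*Proof:* The lower bound is Proposition 4.1. Letting $d\to\infty$ in (6) gives

$$
\overline C\le\frac{t^2}n\ln(1+2nP\bar h^2)+\ln(1+2P\|e\|^2).
$$

For $t\ge2$ we have $t^2\le4(t-1)^2$, so the right side is at most $4\Lambda$ times the cost. For $t=1$ we have $\bar h=\|e\|$, so it is at most $4P\|e\|^2$ and also at most $2\Lambda$. The last bound accounts for the cap in (2). Taking the infimum completes the proof. ∎

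**Remark 4.1.** The factor $\Lambda$ in the upper bound cannot be removed. If $\mathcal H$ is the unit circle and $P\ge1$, then $\chi=1/n$, while time division gives $\overline C\ge\ln(1+nP)/n$. We do not know the best possible factor in the lower bound.

The same quantity governs ordinary averaging.

**Corollary 4.1 (Bandwidth of a FedAvg round).** *Let $b\ge\log_2(2n)$ and $\chi_\infty>0$. In either setting of Section II, as $d\to\infty$, the least number of channel uses per coordinate needed to recover the integer sum of $b$-bit updates is $\Omega(b/(\chi_\infty\Lambda))$ and $O(bN\Lambda/\chi_\infty)$.*

*Proof:* By Bertrand's postulate, there are primes in $(n2^b,n2^{b+1})$ and in $(2^{b-1},2^b)$. Both exceed $\sqrt n+1$ and have logarithms of order $b$. The sum modulo the first prime determines the integer sum. Conversely, a code for the integer sum computes sums modulo the second prime. Apply Theorem 4.1 to each. ∎

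## V. Calibration and Device Scheduling

By Theorem 4.1, a fixed partition into groups of size at most $\lceil n/F\rceil$ is within a factor $O(N\Lambda^2)$ of every scheme for exact aggregation in our model. This includes schemes that schedule from $o(d)$ bits of reports, and schemes whose server knows the gains. Up to logarithmic factors, the appropriate group size for fixed $N$ is thus $\max\{1,n\chi\}$. We now evaluate $\chi$ for $N=1$.

### A. Calibration Laws

**Corollary 5.1 (Amplitude and phase errors).** *Let $0\le\alpha\le1/2$ and $0\le\gamma\le\pi$, and let*
$$\mathcal H=\{\varrho e^{\jmath\theta}:1-\alpha\le\varrho\le1,\ |\theta|\le\gamma\}.$$
*Then, uniformly in $p$ and with $1/0=\infty$,*

$$
\chi\asymp\min\Big\{1,\ P,\ \frac1{n(\alpha+\gamma^2)^2}\Big\}. \tag{8}
$$

*Proof:* See Appendix E.

Hence about $\alpha^{-2}$ devices can be aggregated at once under amplitude errors, and about $\gamma^{-4}$ under phase errors. Halving the phase error multiplies the latter number by sixteen. For this particular set, rates of this order also follow by treating the mismatch as noise, as in [4]. The new conclusion is that no code improves on them by more than a logarithmic factor.

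In general, the diameter of $\mathcal H$ does not determine the capacity.

**Corollary 5.2 (Two gain levels).** *Let $1/n\le P\le n$. For $\mathcal H=\{1,3/4\}$ we have $\chi\le36/n$. For the wider set $\mathcal H=\{1,1/\sqrt2\}$ we have $\chi\asymp\sqrt{P/n}$.*

*Proof:* See Appendix E.

### B. Random Fading

The converse does not depend on exceptionally bad realizations. Suppose now that the vectors $\boldsymbol h_i=(h_{i,j})_{j\in[m]}$ are random, with $\mathbb E|h_{i,j}|^2\le1$. They are independent of one another and of the data, seed and noise, and the server knows them when decoding. The error probability is also averaged over the fading.

**Proposition 5.1 (Random fading).** *Let $\sigma_1,\dots,\sigma_t$ be signs with nonzero sum modulo $p$. Let $0<\beta\le1$ and $t^2\le\beta n$. Suppose that for each $i$ there are jointly distributed vectors $\boldsymbol g_{i,1},\dots,\boldsymbol g_{i,t}$ such that*

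$$
\sum_l\sigma_l\boldsymbol g_{i,l}=0,\qquad
\frac\beta t\sum_l\operatorname{Law}(\boldsymbol g_{i,l})\le\operatorname{Law}(\boldsymbol h_i).
$$

*Then every code satisfies*

$$
(1-3\eta)\,d\ln p\le\frac{t^2m\Lambda}{\beta n}+\Big(3+\frac Bn\Big)\ln2. \tag{9}
$$

*Such signs and vectors exist in each of the following cases:*

1. *$\boldsymbol h_i$ and $-\boldsymbol h_i$ have the same law, with $t=2$ and $\beta=1$;*
2. *the gains are flat, with unit modulus and phases uniform on $[-\gamma,\gamma]$, $0<\gamma\le\pi$, with $t=O(\gamma^{-2})$ and $\beta=1/2$;*
3. *the gains are flat and uniform on $[1-\alpha,1]$, $0<\alpha\le1/2$, with $t=O(\alpha^{-1})$ and $\beta=1/3$.*

*Proof:* See Appendix F.

The square and fourth-power laws therefore persist for independent uniform calibration errors, at any fixed error probability below $1/3$.

### C. Approximate Averaging

Analog schemes only estimate the average. Say that a scheme has *accuracy* $\varepsilon>0$ if, for all $\boldsymbol\Delta_i\in[0,1]^d$,
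$$\mathbb E\Big\|\widehat{\boldsymbol\Delta}-\frac1n\sum_i\boldsymbol\Delta_i\Big\|^2\le d\varepsilon^2.$$

**Proposition 5.2 (Approximate averaging).** *Suppose that $\mathcal H$ has a signed sum of length $t$, value zero and nonzero weight. Consider a scheme with accuracy $\varepsilon$ for all flat gains in $\mathcal H$, which are known to the server. If $k=\min\{n,\lfloor1/(40\varepsilon)\rfloor\}\ge t^2$, then*

$$
2t^2\Lambda m+B\ge kd/2. \tag{10}
$$

*The same holds with $t=2$ for the random fading in case 1 of Proposition 5.1.*

*Proof:* See Appendix G.

For example, take Rayleigh fading with $m=d$, as in NCAirFL, and let $B\le d$. Once $n>16\Lambda+2$, inequality (10) forces $\varepsilon=\Omega(1/\Lambda)$. At fixed power, no choice of preprocessing and decoding maps can make the worst-case error of one round decay polynomially in $n$. This is consistent with the convergence result of [1], where unbiased errors average out over rounds.

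## VI. Conclusion

We characterized the worst-case capacity of exact over-the-air aggregation without channel feedback, for every compact uncertainty set, within a factor $O(N\Lambda^2)$. The capacity is governed by the cheapest unbalanced cancellation among the possible gains. Dithering, fixed groups and a detector without CSI attain it within this factor. Closing the logarithmic gap and finding the corresponding law for coarse approximate averaging are not settled here.

## Appendix

### A. Proof of Lemma 4.1

The ball of radius $s$ in $\mathbb C^N$ can be covered by at most $(1+2s/r)^{2N}$ balls of radius $r$. The sum of $s$ signs takes $s+1$ values. By the pigeonhole principle, there is a set $\mathcal A\subseteq\{\pm1\}^s$ of probability at least $1/M$ on which $\sum_ia_i$ is constant and $\sum_ia_ih_i$ stays in one covering ball.

Let $f$ be the Hamming distance to $\mathcal A$. Changing one coordinate changes $f$ by at most one. McDiarmid's inequality [20] therefore bounds each of $\Pr(f-\mathbb Ef\ge u)$ and $\Pr(f-\mathbb Ef\le-u)$ by $e^{-2u^2/s}$.

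Since $\Pr(f=0)\ge1/M$, the lower tail gives $\mathbb Ef\le\sqrt{(s/2)\ln M}$. By the upper tail, with probability at least $1-2e^{-\lambda}$, both $f(\boldsymbol\epsilon)$ and $f(-\boldsymbol\epsilon)$ are at most $\sqrt{s/2}\,(\sqrt{\ln M}+\sqrt\lambda)$.

Let $\boldsymbol a,\boldsymbol a'\in\mathcal A$ be nearest to $\boldsymbol\epsilon$ and $-\boldsymbol\epsilon$, respectively, and set

$$
\boldsymbol q=\frac{\boldsymbol\epsilon-\boldsymbol a}2+\frac{\boldsymbol\epsilon+\boldsymbol a'}2
=\boldsymbol\epsilon-\frac{\boldsymbol a-\boldsymbol a'}2.
$$

The first expression shows that $\boldsymbol q$ is integral and that $\|\boldsymbol q\|_1\le f(\boldsymbol\epsilon)+f(-\boldsymbol\epsilon)$. The second gives the other two claims, since $\sum_i(a_i-a_i')=0$ and $\|\sum_i(a_i-a'_i)h_i\|\le2r$. ∎

### B. Proof of Proposition 4.1

We may assume $\chi>0$. Suppose first that $p\le2n^2$, so that $K\le2n$. A frame then contains at most $2n^2$ detections. Fix the data and all the gains.

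*Noise.* By (3), $(Ar)^2=F\chi/64\ge12N\Lambda$. Since $\mathbb Ee^{\|z\|^2/2}=2^N$,

$$
\Pr(\|z\|>Ar)\le2^Ne^{-6N\Lambda}\le(2n)^{-5}. \tag{11}
$$

*The case $F\ge n$.* Signed sums of length one show that $P\|h\|^2\ge\chi$ for every $h\in\mathcal H$. An active signal thus has norm at least $\sqrt{F\chi}$, and step 4 is correct whenever $\|z\|\le Ar=\sqrt{F\chi}/8$. A frame fails with probability at most $2n^2(2n)^{-5}<1/100$.

*The case $F<n$.* Every group has size
$$s\le\frac{2n}F\le\frac{n\chi}{384N\Lambda}.$$
It follows that $2s/r\le n\sqrt P$. The constant $M$ of Lemma 4.1 therefore satisfies

$$
M\le2n\big(2n^2(1+P)\big)^N\le e^{3N\Lambda}.
$$

Apply the lemma with $\lambda=3N\Lambda$ to the gains of the current channel use. Except with probability at most $2(2n)^{-3}$, it gives a vector $\boldsymbol q$ with
$$\|\boldsymbol q\|_1\le\sqrt{24sN\Lambda}\le\tau.$$
This vector describes a signed sum of weight $\sum_i\epsilon_{i,v}$, whose value is within $r$ of the noiseless part of $y/A$. If also $\|z\|\le Ar$, then $y/A$ lies in the correct region. Since $n>768$ in this case, a frame fails with probability at most $2n^2\cdot3(2n)^{-3}<1/100$.

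*Outer code.* The Gilbert–Varshamov bound [21] provides long linear codes of relative distance $1/20$ at every rate below $1-H_p(1/20)$, where $H_p$ is the $p$-ary entropy function. This quantity exceeds $3/4$ for $p\ge3$, so the code in step 1 exists for large $d$.

Each successful frame yields one symbol of the sum of the codewords, and this sum is the codeword of $\sum_i\boldsymbol w_i$. The frames fail independently, and at most $d/50$ fail on average. The probability that $d/20$ or more fail thus tends to zero, uniformly in the data and the gains.

Each device spends energy at most $KA^2=FKP$ per frame, so the power constraint holds. The rate is
$$\frac{\ln p}{2KF}\ge\frac{\ln2}{4F},\qquad\text{where } F\le\frac{769N\Lambda}{\chi}.$$

*Large primes.* If $p>2n^2$, write each input symbol as $\lceil\log_np\rceil\le2\log_np$ digits in base $n$. Compute the digit sums modulo a prime $p'\in(n^2,2n^2)$. These determine the integer digit sums, and hence the sum modulo $p$. Both primes have $\chi=\chi_\infty$. Since $\ln p'\le3\ln n$, the rate decreases by a factor of at most six. ∎

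### C. Proof of Lemma 4.2

We use two standard consequences of the chain rule.

- **(a)** If variables $O_l$ are conditionally independent given $U$, then $I(U;(O_l)_l)\le\sum_lI(U;O_l)$.
- **(b)** If variables $U_i$ are independent, then $\sum_iI(U_i;O)\le I((U_i)_i;O)$.

For $J\subseteq[n]$ and $l\in[t]$, define

$$
\Xi_l(J)=\Big(Z_l+\sum_{i\in J}X_{i,l},\ \sum_{i\in J}W_i\Big).
$$

Pairs of this form are added componentwise. Put $J_l=\{i:\ell_i=l\}$. All information quantities below are computed for fixed labels, and $\mathbb E_{\boldsymbol\ell}$ averages over the labels. Write $\delta(\boldsymbol\ell)=H(S\mid Y)$.

*Step 1: Two decompositions of one observation.* Fix a device $k$ and remove its contribution:

$$
(Y',S')=(Z_0,0)+\sum_{l=1}^t\Xi_l(J_l\setminus\{k\}).
$$

This pair is independent of $V_k$, and

$$
H(S'\mid Y')=H(S\mid Y,V_k)\le\delta(\boldsymbol\ell). \tag{12}
$$

Let $t_+$ and $t_-$ count the positive and negative signs. Define $T_\pm=S'+t_\pm W_k$ and

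$$
U=Y'+\sum_{l:\sigma_l=-1}X_{k,l}
=Y'+\sum_{l:\sigma_l=1}X_{k,l}-E_k. \tag{13}
$$

Also let $O_0=(Z_0-E_k,0)$, and $O_l=\Xi_l(J_l\cup\{k\})$ for $l\in[t]$. The two expressions in (13) give

$$
\begin{aligned}
(U,T_+)&=O_0+\sum_{l:\sigma_l=1}O_l+\sum_{l:\sigma_l=-1}\Xi_l(J_l\setminus\{k\}),\\
(U,T_-)&=(Z_0,0)+\sum_{l:\sigma_l=-1}O_l+\sum_{l:\sigma_l=1}\Xi_l(J_l\setminus\{k\}).
\end{aligned}
$$

In each line the summands are conditionally independent given $V_k$, because they involve distinct noises and disjoint sets of other devices. Only the summands $O_l$ depend on $V_k$. Data processing and (a), applied to each line, yield

$$
I(V_k;U,T_+)+I(V_k;U,T_-)\le\sum_{l=0}^tI(V_k;O_l). \tag{14}
$$

*Step 2: Recovering one device.* The difference $T_+-T_-=(\sum_l\sigma_l)W_k$ determines $W_k$. Moreover, $H(T_\pm\mid U,V_k)=H(S'\mid Y')$. Therefore

$$
\begin{aligned}
H(W_k)&\le I(V_k;U)+H(T_+\mid U)+H(T_-\mid U)\\
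&=I(V_k;U)+I(V_k;T_+\mid U)+I(V_k;T_-\mid U)+2H(S'\mid Y')\\
&\le\sum_{l=0}^tI(V_k;O_l)+2\delta(\boldsymbol\ell),
\end{aligned} \tag{15}
$$

where the last step uses (12) and (14).

*Step 3: Averaging.* Fix $l\in[t]$. The number $I(V_k;\Xi_l(J_l\cup\{k\}))$ does not depend on $\ell_k$, and $\ell_k=l$ has probability $\beta/t$. Hence, by (b),

$$
\begin{aligned}
\sum_k\mathbb E_{\boldsymbol\ell}\,I\big(V_k;\Xi_l(J_l\cup\{k\})\big)
&=\frac t\beta\,\mathbb E_{\boldsymbol\ell}\sum_{k\in J_l}I\big(V_k;\Xi_l(J_l)\big)\\
&\le\frac t\beta\,\mathbb E_{\boldsymbol\ell}\,I\big(V;\Xi_l(J_l)\big).
\end{aligned} \tag{16}
$$

Write $\Xi_l(J_l)=(Y_l,S_l)$. By independence,
$$H(S_l\mid Y_l)=H\big(S\mid Y,Z_0,(\Xi_{l'}(J_{l'}))_{l'\ne l}\big)\le\delta(\boldsymbol\ell).$$
Consequently,

$$
I\big(V;\Xi_l(J_l)\big)\le I(V;Y_l)+\delta(\boldsymbol\ell). \tag{17}
$$

Sum (15) over $k$, average over the labels, and substitute (16) and (17). This gives (5). ∎

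### D. Proof of Proposition 4.2

Take independent uniform data $W_i$. Let $\Omega$ consist of the seed and the control transcript.

For a fixed seed, the inputs that produce a given transcript form a product set, since each message constrains only its sender's input. Thus the $W_i$ remain independent given $\Omega$. Each seed admits at most $2^B$ transcripts, so

$$
\sum_iH(W_i\mid\Omega)\ge nd\ln p-B\ln2. \tag{18}
$$

Give device $i$ the flat gain $h_{\ell_i}$, where the labels are independent and uniform on $[t]$. They are independent of the data and of $\Omega$. Apply Lemma 4.2 conditionally on $\Omega$, with $\beta=1$ and $X_{i,l}=h_l\otimes\boldsymbol x_i$. Then $Y$ is the channel output, and Fano's inequality gives

$$
H(S\mid Y,\boldsymbol\ell,\Omega)\le\eta d\ln p+\ln2. \tag{19}
$$

Suppose that a signal lies in a fixed $m$-dimensional complex subspace and has total variance $v$. By the Gaussian maximum-entropy bound, its mutual information with its observation in $\mathcal{CN}(0,\nu I)$ noise is at most

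$$
m\ln\big(1+v/(m\nu)\big). \tag{20}
$$

The signal in $Y_l$ lies in $h_l\otimes\mathbb C^m$. The devices are conditionally independent, so their variances add. Averaged over $\Omega$ and the labels, the total variance is at most $mnP\bar h^2/t$. By (20) and Jensen's inequality,

$$
I(V;Y_l\mid\boldsymbol\ell,\Omega)\le m\ln(1+2nP\bar h^2).
$$

Similarly, $E_i=e\otimes\boldsymbol x_i$ gives
$$I(V_i;Z_0-E_i\mid\Omega)\le m\ln(1+2P\|e\|^2).$$
Substituting these bounds, (18) and (19) into (5), and dividing by $n$, proves (6). ∎

### E. Proofs of Corollaries 5.1 and 5.2

*Corollary 5.1.* Put $\mu=\alpha+\gamma^2$. The case $\mu=0$ is immediate, so let $\mu>0$. The single gain $1$ gives $\chi\le P$.

If $\alpha>0$, take $q=\lceil1/\alpha\rceil$. The identity

$$
q\cdot(1-1/q)-(q-1)\cdot1=0 \tag{21}
$$

is a signed sum of weight one, with $t-1=2q-2\le2/\alpha$.

If $\gamma>0$, take $q=\lceil\pi^2/(4\gamma^2)\rceil$, and choose $\theta\in(0,\pi)$ with $1-\cos\theta=1/(2q)$. Since $1-\cos\theta\ge2\theta^2/\pi^2$, we have $\theta\le\gamma$. The identity

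$$
q\,e^{\jmath\theta}+q\,e^{-\jmath\theta}-(2q-1)\cdot1=0 \tag{22}
$$

is a signed sum of weight one, with $t-1=4q-2\le3\pi^2/\gamma^2$. The shorter of the available sums has $t-1\le32/\mu$. This proves the upper bound in (8).

For the lower bound, note that $0\le1-\operatorname{Re}h\le\mu$ on $\mathcal H$. Every unbalanced sum therefore satisfies $1\le|e|+t\mu$. If $|e|\ge1/2$, its cost is at least $P/4$. Otherwise $t\ge2$, because all gains have modulus at least $1/2$, and also $t\ge1/(2\mu)$. Then $t-1\ge1/(4\mu)$, and the cost is at least $1/(16n\mu^2)$. ∎

*Corollary 5.2.* The first claim is (21) with $q=4$.

For the second claim, put $\xi=1/\sqrt2$. An unbalanced sum has value $e=u+v\xi$, where the integers $u,v$ are not both zero and $|u|+|v|\le t$. Since
$$|e|\,|u-v\xi|=|u^2-v^2/2|\ge1/2,$$
we have $|e|\ge1/(2t)$. For $t\ge2$, the cost is at least $t^2/(4n)+P/(4t^2)\ge\frac12\sqrt{P/n}$. For $t=1$, it is at least $P/2\ge\frac12\sqrt{P/n}$. As $P\le n$, it follows that $\chi\ge\frac12\sqrt{P/n}$.

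Conversely, let $\zeta=1+\sqrt2$, and write $\zeta^{-k}=(2\xi-1)^k=u_k+v_k\xi$ with integers $u_k,v_k$. Conjugation gives $u_k-v_k\xi=(-\zeta)^k$. Hence

$$
|u_k|+|v_k|\le3\zeta^k,\qquad 2u_k^2-v_k^2=\pm2.
$$

Multiplying by $2\xi-1$ shows that $u_{k+1}+v_{k+1}=u_k$. If $p$ divided the weights at both $k$ and $k+1$, it would divide $u_k$ and $v_k$, and hence $2$. So one of these two sums is unbalanced. Choosing $k\ge0$ with $\zeta^k\le(nP)^{1/4}<\zeta^{k+1}$ gives a cost of at most $10\zeta^2\sqrt{P/n}$. ∎

### F. Proof of Proposition 5.1

Draw the tuples $(\boldsymbol g_{i,l})_l$ independently across devices, and draw independent labels as in Lemma 4.2. If $\ell_i\ne0$, set $\boldsymbol h_i=\boldsymbol g_{i,\ell_i}$. Otherwise draw $\boldsymbol h_i$ from the normalized remainder
$$\operatorname{Law}(\boldsymbol h_i)-\frac\beta t\sum_l\operatorname{Law}(\boldsymbol g_{i,l}).$$
This produces the prescribed fading law.

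Take uniform data, and condition on $\Omega$ and on all the tuples. Apply Lemma 4.2 with $X_{i,l}=\boldsymbol g_{i,l}\odot\boldsymbol x_i$, where $\odot$ is the entrywise product. Then $E_i=0$.

Revealing the data and gains of the devices with label zero reduces the channel output and the desired sum to $Y$ and $S$. The revealed variables are conditionally independent of $(Y,S)$. Hence (19) holds under the present conditioning.

The signals in $Y_1,\dots,Y_t$ have a combined expected variance of at most $\sum_i\mathbb E\|\boldsymbol h_i\odot\boldsymbol x_i\|^2\le mnP$. By (20) and Jensen's inequality, their mutual informations sum to at most $tm\ln(1+2nP)$. Now (5), (18) and $t^2\le\beta n$ give (9).

It remains to construct the vectors.

1. Take $(\boldsymbol h_i,-\boldsymbol h_i)$ with two positive signs.
2. Take (22) for the half-width $\gamma/2$, and rotate all its gains by a common angle uniform on $[-\gamma/2,\gamma/2]$. Each resulting phase lies in $[-\gamma,\gamma]$ and has density at most $1/\gamma$.
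3. Take (21) for $\alpha/2$, and multiply all its gains by a common factor uniform on $[1-\alpha/2,1]$. Each resulting gain lies in $[1-\alpha,1]$ and has density at most $3/\alpha$. ∎

### G. Proof of Proposition 5.2

Form $k$ clusters, each of size $u=\lfloor n/k\rfloor\ge n/(2k)$. All devices in cluster $i$ hold the same vector $W_i$, where the $W_i$ are independent and uniform on $\{0,1\}^d$. The remaining devices hold zero. Their signals are determined by $\Omega$ and can be subtracted.

As in Appendix D, the $W_i$ are independent given $\Omega$. Their conditional entropies sum to at least $(kd-B)\ln2$.

Let $S=\sum_iW_i$. The vector $(n/u)\widehat{\boldsymbol\Delta}$ estimates $S$ with mean squared error at most $(2k\varepsilon)^2\le1/400$ per coordinate. Rounding to the nearest integer at most doubles each error. Every integer random variable $Q$ satisfies

$$
H(Q)\le5\,\mathbb EQ^2+\ln\sum_{z\in\mathbb Z}e^{-5z^2}\le5\,\mathbb EQ^2+0.014.
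$$

The entropy of $S$ given the server's information is therefore at most $0.064d$.

Treat each cluster as one device, of power at most $u^2P$, whose members share the gain $h_{\ell_i}$. Lemma 4.2 with $G=\mathbb Z^d$ and $\beta=1$, together with (20), gives

$$
(kd-B)\ln2\le t^2m\ln(1+2ku^2P)+0.064\,(2k+t^2)\,d.
$$

We have $\ln(1+2ku^2P)\le2\Lambda$, $t^2\le k$ and $\ln2-0.192>1/2$. This proves (10).

For sign-symmetric fading, condition on a draw of all the gains, and let the two signals of a cluster be $\pm\sum_{i'}\boldsymbol h_{i'}\odot\boldsymbol x_{i'}$, where $i'$ ranges over its members. A random sign for each cluster preserves the fading law, and each signal has expected energy at most $u^2mP$. The same calculation applies with $t=2$. ∎

## References

[1] H. Wen, N. Michelusi, O. Simeone, Y. Yang, and H. Xing, "Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling," arXiv:2609.08312, 2026.

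[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, no. 10, 2007.

[4] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, 2011.

[5] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, no. 2, 1979.

[6] K. N. Pappi, G. K. Karagiannidis, and R. Schober, "How sensitive is compute-and-forward to channel estimation errors?" in *Proc. IEEE ISIT*, 2013.

[7] O. Shmuel, A. Cohen, and O. Gurewitz, "Asymptotically optimal scheduling for compute-and-forward," arXiv:1801.03259, 2018.

[8] U. Niesen and P. Whiting, "The degrees of freedom of compute-and-forward," *IEEE Trans. Inf. Theory*, vol. 58, no. 8, 2012.

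[9] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, vol. 60, no. 8, 2014.

[10] M. Goldenbaum and S. Stańczak, "Robust analog function computation via wireless multiple-access channels," *IEEE Trans. Commun.*, vol. 61, no. 9, 2013.

[11] N. Michelusi, "Non-coherent over-the-air decentralized gradient descent," *IEEE Trans. Signal Process.*, vol. 72, 2024.

[12] M. Dahl, Z. Chen, and E. G. Larsson, "A unified framework for unbiased non-coherent over-the-air computation," arXiv:2605.28453, 2026.

[13] M. Dahl and E. G. Larsson, "Hybrid channel estimation with quantized phase feedback for over-the-air computation," arXiv:2601.16054, 2026.

[14] A. Khisti, B. Hern, and K. Narayanan, "On modulo-sum computation over an erasure multiple access channel," arXiv:1206.3138, 2012.

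[15] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT," *IEEE Trans. Inf. Theory*, vol. 62, no. 10, 2016.

[16] J. Zhu, S. H. Lim, and M. Gastpar, "Communication versus computation: Duality for multiple access channels and source coding," arXiv:1707.08621, 2017.

[17] H. Sun, "Capacity meets the four subspace problem: Distributed linear computation and the cross-ratio," arXiv:2610.42023, 2026.

[18] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, no. 3, 1983.

[19] J. Beck, "Roth's estimate of the discrepancy of integer sequences is nearly sharp," *Combinatorica*, vol. 1, no. 4, 1981.

[20] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge Univ. Press, 1989.

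[21] J. H. van Lint, *Introduction to Coding Theory*, 3rd ed. Springer, 1999.
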